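# Provable Acceleration of Nesterov's Accelerated Gradient for Deep ReLU Networks of Minimum Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Wang, Zhao, Ward and Tao (2024) proved that Nesterov's accelerated gradient (NAG) trains a linear network whose width equals the rank $r$ of the label matrix, and left nonlinear activations open. We prove the corresponding result for fully connected ReLU networks, with arbitrary labels on any $N$ distinct inputs. At width $\max\{r,2\}$, which cannot be reduced, gradient descent (GD) and NAG converge linearly to zero loss. The depth and the number of iterations are polynomial in $N$, $r$ and the inverse separation of the inputs. The hidden layers start as independent random orthogonal matrices, the output layer is large, and the initial output is subtracted. For scalar labels at width two, NAG needs $\tilde O(N^{3/2}\log\frac1\epsilon)$ iterations, whatever the geometry of the inputs, whereas GD with stable step sizes needs $\Omega(N^2)$ on random labels. With a structured initialization of width $r+3$, nothing has to be subtracted, depth $\tilde O(N)$ suffices, and NAG needs $\tilde O(\sqrt N\log\frac1\epsilon)$ iterations. Earlier guarantees for arbitrary labels require a width that grows with $N$ or linearly independent inputs.

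## 1 Introduction

Convergence proofs for neural networks usually obtain overparameterization from width. We ask how much width is really needed. Consider a fully connected ReLU network of width $d$ without skip connections,

$$g_0=\sigma(Y^\top x+b_0),\qquad g_k=\sigma(W_kg_{k-1}+b_k)\quad(1\le k\le K),$$

with output $Xg_K$. Here $\sigma(z)=\max\{z,0\}$, $Y\in\mathbb R^{n\times d}$, $W_k\in\mathbb R^{d\times d}$ and $X\in\mathbb R^{m\times d}$. We are given $N\ge2$ inputs satisfying

$$\|x_i\|\le1,\qquad \|x_i-x_j\|\ge\phi\quad(i\ne j),\qquad 0<\phi\le1,$$

and a label matrix $\mathbf L\in\mathbb R^{m\times N}$ of rank $r\ge1$. Let $w$ collect the hidden weights and biases, and let $G(w)\in\mathbb R^{d\times N}$ have columns $g_K(x_i)$. Starting from $(X_0,w_0)$, we train all parameters on

$$f(X,w)=\tfrac12\|XG(w)-X_0G(w_0)-\mathbf L\|_F^2. \tag{1}$$

Subtracting the initial output is called *centering* (Chizat et al., 2019). If $X_0G(w_0)=0$, then (1) is the ordinary squared loss.

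For two-layer linear networks, Xu et al. (2024) showed that the rank of the labels is the only constraint on the width. With a large output layer and zero initial output, NAG converges at an accelerated rate as soon as $d\ge r$. Their labels must be linear in the inputs, however. Fitting arbitrary labels requires a number of parameters that grows with $N$, and at fixed width these parameters must come from depth.

This is a hard regime for the usual tools. Under Gaussian initialization, the tangent kernel stops concentrating when the depth is comparable to the width (Hanin and Nica, 2020). At much larger depth, the network is constant with high probability (Lu et al., 2020). We therefore ask:

Q1: *Can first-order methods fit arbitrarily many samples with a ReLU network whose width is the rank of the labels?*

Q2: *Is NAG provably faster than GD at that width?*

• **Main Results.** Both answers are positive, except that scalar labels need width two. We use independent random orthogonal hidden layers and a large output layer. At width $\max\{r,2\}$ and polynomial depth, GD and NAG converge linearly in polynomial time (Theorems 1 and 3). Narrower networks cannot even represent typical labels (Proposition 1).

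For scalar labels at width two, the iteration bounds do not depend on $\phi$, $n$ or the depth. Our upper bound for NAG is then polynomially smaller than a lower bound for GD (Theorem 2). Finally, three more neurons and a structured initialization remove the centering and give a network of nearly optimal size (Theorem 4).

Like those of Xu et al., these results hold in the lazy regime. The main new ingredient is a lower bound on the tangent kernel that uses no averaging over neurons. We show that a deep random orthogonal network eventually switches off, for each sample, a neuron that stays on for every other sample.

• **Additional Related Work.** Du et al. (2019), Allen-Zhu et al. (2019) and Zou and Gu (2019) prove convergence of GD for deep networks whose width is at least polynomial in $N$. Nguyen (2021) needs one layer of width at least $N$. Bombari et al. (2022) reach width $\tilde O(\sqrt N)$ for smooth activations and random high-dimensional inputs. Polylogarithmic width suffices when the labels are well explained by tangent features (Chen et al., 2021). Accelerated rates for ReLU networks are known at polynomial width (Wang et al., 2021; Liao and Kyrillidis, 2024).

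The closest result for narrow networks is due to Chatterjee (2022). He uses a zero first layer and a large output layer to train smooth networks of any width. His inputs must be linearly independent, so $N\le n$. Chizat (2025) shows that very deep residual networks behave like wide ones over a fixed number of steps, through averaging of small residual branches. Narrow networks are known to be able to *represent* arbitrary labels (Park et al., 2021; Hernández and Zuazua, 2024), but those constructions compute the weights from the data.

**Table 1.** Width requirements for convergence to zero loss.

| Result | Activation | Width | Data |
|---|---|---|---|
| NAG (Xu et al., 2024) | linear | $r$ | labels linear in inputs |
| GD (Zou and Gu, 2019) | ReLU | $\mathrm{poly}(N,K,1/\phi)$ | separated inputs |
| GD (Bombari et al., 2022) | smooth | $\tilde\Omega(\sqrt N)$ | random high-dimensional inputs |
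| GD (Chatterjee, 2022) | smooth | any | linearly independent inputs |
| GD, NAG (Theorems 1, 3) | ReLU, centered | $\max\{r,2\}$ | separated inputs |
| GD, NAG (Theorem 4) | ReLU | $r+3$ | separated inputs |

• **Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\mathbf 1$ for the all-ones vector, and $e_j$ for the coordinate vectors. The letter $C$ denotes a sufficiently large universal constant that may change between occurrences. We fix $\delta\in(0,\frac12)$ and put $\Lambda=\log(N/\delta)$. The notation $\tilde O$ treats $\delta$ as fixed and hides logarithms. The columns of $U\in\mathbb R^{m\times r}$ form an orthonormal basis of $\mathrm{col}(\mathbf L)$, with $U=I$ if $r=m$. The matrix inside the norm in (1), at iteration $t$, is $R_t$.

## 2 Results for Orthogonal Initialization

Let $d\ge\max\{r,2\}$ and choose a block size $2\le s\le d$. Put

$$\tau=\frac{\delta}{20\sqrt{s\Lambda}},\qquad \nu=\frac{\tau}{3\sqrt\Lambda}.$$

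Draw $\Phi\in\mathbb R^{n\times(s-1)}$ with i.i.d. $\mathcal N(0,1/(s-1))$ entries. Independently, draw i.i.d. Haar orthogonal $s\times s$ matrices $V_1,\dots,V_K$. We initialize

$$\begin{aligned}
&Y=\nu[\,0_{n\times1},\ \Phi,\ 0\,], && b_0=\mathbf 1+(1+\tau^2)e_1,\\
&W_k=\mathrm{diag}(V_k,I_{d-s}), && b_k=\mathbf 1-W_k\mathbf 1,\\
&X_0=cUP, && P=[\,I_r,\ 0\,].
\end{aligned} \tag{2}$$

Each hidden layer thus applies a random isometry fixing the point $\mathbf 1$, followed by ReLU. The choice $s=d$ gives the usual orthogonal weights (Saxe et al., 2014; Pennington et al., 2017). The output layer is the large orthonormalized one of Xu et al. The initialization uses the data only through $N$ and $U$.

Throughout this section we assume

$$K\ge\frac{N^3\Lambda}{\delta^2}\left(\frac{C\sqrt s\,\Lambda}{\delta\phi}\right)^{s-1}. \tag{3}$$

With $s=2$, depth $\tilde O(N^3/\phi)$ therefore suffices at every width. Set

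$$L=6dNK,\qquad
\kappa=\begin{cases}Cds\,N^3\Lambda\,\delta^{-3},& r=1,\\[2pt]
Cd^2s^2N^5\Lambda^3\delta^{-3}(NK/\delta)^{4/(s-1)},& r\ge2.\end{cases} \tag{4}$$

Let $J$ be the Jacobian of $w\mapsto\mathrm{vec}(PG(w))$ at $w_0$, and let $H_0=JJ^\top$ be the tangent kernel. In the theorems, $\underline c$ is a threshold polynomial in $N,K,d,n,1/\delta$ and $\|\mathbf L\|_F$.

### 2.1 Gradient Descent

**Theorem 1 (GD convergence rate).** *With probability at least $1-C\delta$, for every $c\ge\underline c$, GD with initialization (2) and step size $\eta=1/(c^2L)$ satisfies*

$$\|R_t\|_F\le5\kappa\Bigl(1-\frac1{2\kappa}\Bigr)^t\|\mathbf L\|_F\qquad\text{for all }t\ge0.$$

For scalar labels at width two, this gives $\tilde O(N^3\log\frac1\epsilon)$ iterations. The next theorem gives a quadratic lower bound for all step sizes up to the stability threshold of the linearized problem.

**Theorem 2 (GD lower bound).** *Let $d=2$, $m=1$ and $N\ge24$. Let the labels be i.i.d. standard Gaussian and independent of the initialization. With probability at least $1-C\delta-Ce^{-N/C}$, for every $c\ge\underline c$, GD with initialization (2) and any step sizes $0\le\eta_t\le2/(c^2\lambda_{\max}(H_0))$ satisfies*

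$$\|R_t\|_F\ge\tfrac14\|\mathbf L\|_F\qquad\text{for all }t\le\delta N^2/C.$$

### 2.2 Nesterov's Accelerated Gradient

Write $\Theta=(X,w)$ and $\Theta_{-1}=\Theta_0$. The NAG iteration is

$$\Theta_{t+1}=(1+\beta)\bigl(\Theta_t-\eta\nabla f(\Theta_t)\bigr)-\beta\bigl(\Theta_{t-1}-\eta\nabla f(\Theta_{t-1})\bigr).$$

**Theorem 3 (NAG convergence rate).** *With probability at least $1-C\delta$, for every $c\ge\underline c$, NAG with initialization (2), $\eta=1/(c^2L)$ and $\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ satisfies*

$$\|R_t\|_F\le5\sqrt\kappa\Bigl(1-\frac1{2\sqrt\kappa}\Bigr)^t\|\mathbf L\|_F\qquad\text{for all }t\ge0.$$

*In particular, for $r=1$ and $d=2$, it reaches relative error $\epsilon$ within*

$$T=O\left((N/\delta)^{3/2}\sqrt\Lambda\,\log\frac{N}{\delta\epsilon}\right)$$

*iterations.*

Theorems 2 and 3 separate the two methods on every set of inputs, from the same starting point. The width in Theorems 1 and 3 is optimal.

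**Proposition 1 (Minimum width).** *Fix the inputs, $U$ and any initialization. Suppose $d<\max\{r,2\}$ and $N\ge\max\{r,n+4\}$. Then for almost every $\hat{\mathbf L}\in\mathbb R^{r\times N}$, the labels $\mathbf L=U\hat{\mathbf L}$ give $\inf f>0$, with or without centering.*

## 3 Proof Sketch for Convergence Rates

We first bound the spectrum of $H_0$ and then show that training follows its linearization. Complete proofs are in the appendices.

Put $g_{-1}=x$ and $W_0=Y^\top$. For $A\ge1$, call $w_0$ *$A$-regular* if the following hold on every training input:

- Every preactivation has absolute value at least $1/A$.
- All norms $\|g_k\|$, $\|W_k\|$ and $\|\partial g_l/\partial g_k\|$, for $k\le l$, are at most $A$.

**Proposition 2 (Tangent kernel).** *Under (2)–(4), with probability at least $1-C\delta$, the point $w_0$ is $\mathrm{poly}(N,K,d,n,1/\delta)$-regular and*

$$(L/\kappa)I\preceq H_0\preceq LI.$$

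### 3.1 Proof Sketch for the Kernel Bound (Proposition 2)

We undo the rotations. Set $O_0=I$, $O_k=W_k\cdots W_1$ and

$$u_{i,k}=O_k^\top\bigl(g_k(x_i)-\mathbf 1\bigr),\qquad v_{k,j}=-O_k^\top e_j\quad(j\le s).$$

These vectors lie in $\mathbb R^s\subseteq\mathbb R^d$. The frames $(v_{k,j})_{j\le s}$ are Haar distributed and independent across $k$. Neuron $j\le s$ of layer $k$ has preactivation $1-\langle v_{k,j},u_{i,k-1}\rangle$, so

$$u_{i,k}=u_{i,k-1}-\sum_{j\le s}\sigma\bigl(\langle v_{k,j},u_{i,k-1}\rangle-1\bigr)v_{k,j}. \tag{5}$$

We say that layer $k$ *hits* sample $i$ in direction $v=v_{k,j}$ if the *overshoot* $\omega=\langle v,u_{i,k-1}\rangle-1$ is positive. The direction then belongs to the spherical cap $\mathcal C(u_{i,k-1})$, where

$$\mathcal C(u)=\{v\in\mathbb S^{s-1}:\langle v,u\rangle\ge1\}.$$

Let $\theta_{i,k}=\arccos(1/\|u_{i,k}\|)$ be the angular radius of the cap after layer $k$.

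Initially all caps overlap. Hits shrink the caps, but they also move the samples closer together. The first lemma shows that the caps separate before the samples can merge. Define

$$K_0=\Bigl\lfloor\frac{\delta K}N\Bigr\rfloor,\qquad \varphi=\frac{\nu\phi}2\Bigl(\frac\delta{N^2}\Bigr)^{1/(s-1)}.$$

**Lemma 1 (Separation).** *With probability at least $1-C\delta$, for every $k\ge K_0$ the $N$ caps are pairwise disjoint, and $\tan\theta_{i,k}<\varphi/4$ for all $i$.*

The hits of one sample occur roughly at the record times of an i.i.d. sequence. The last hit is therefore spread over the whole depth, and is unlikely to be near another hit. Define

$$h=\Bigl\lfloor\frac{\delta K}{10N^2\Lambda}\Bigr\rfloor,\qquad
\omega_*=\frac{\delta}{32sN\Lambda}\Bigl(\frac\delta{NK}\Bigr)^{2/(s-1)}.$$

**Lemma 2 (Isolated last hits).** *With probability at least $1-C\delta$, every sample $i$ has its last hit at a layer $k_i\in(K_0,K-h]$, with overshoot at least $\omega_*$. Moreover, this is the only hit of any sample in the layers $l$ with $|l-k_i|\le2h$.*

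Near layer $k_i$, the network is affine on all other samples. We perturb the $h$ layers up to $k_i$ and undo the perturbation in the next $h$ layers. The two changes cancel on every sample except $i$, whose output can be moved in any direction. This constructs a right inverse of $J$.

### 3.2 Proof Sketch for Convergence (Theorems 1–3)

**Lemma 3 (Unbalanced training).** *Let $w_0$ be any $A$-regular point, and let $X_0=cUP$ for any $P$ with $\|P\|\le2$. Suppose $(L/\kappa)I\preceq H_0\preceq LI$ for some $L,\kappa\ge1$. If $c\ge\mathrm{poly}(A,K,N,\kappa,\|\mathbf L\|_F)$, then the bounds on $\|R_t\|_F$ in Theorems 1 and 3 hold with these $L$ and $\kappa$.*

The proof combines the scaling argument of Chizat et al. (2019) with the residual recursion and column space invariance of Xu et al. (2024). The NAG companion matrix is not a Euclidean contraction, since it maps $(u,0)$ to a vector of norm at least $\|u\|$. In place of Lemma 4 of Xu et al., we therefore bound its powers, as Wang et al. (2021) do for the heavy ball method.

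Proposition 2 and Lemma 3 prove Theorems 1 and 3. For Theorem 2, we show that each row of $J$ is close to a step function of the layer index, with one jump at $k_i$. This forces half of the eigenvalues of $H_0$ to be $O(K/N)$, while the largest is $\Omega(\delta NK)$.

## 4 Extension to Uncentered Networks of Nearly Optimal Size

We now remove the centering and reduce the depth. The construction combines the register architecture of Kidger and Lyons (2020), the iterated tent map of Telgarsky (2016), and random periodic features in the style of Rahimi and Recht (2007).

Let $d=r+1+2d'$ with $d'\ge1$. Divide each layer into $r$ *accumulators*, one *register* and $d'$ *pairs*. Put

$$\ell=\Bigl\lceil\log_2\frac{96N^3\sqrt\Lambda}{\delta\phi}\Bigr\rceil,\qquad M=\Bigl\lceil\frac{48N\Lambda}{d'}\Bigr\rceil,\qquad K=M\ell+1.$$

Initialize as follows, with all unspecified weights equal to zero.

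1. In layer $0$, the accumulators equal $r^{-1/2}$ and the pair neurons equal $1$. The register has preactivation $u(x)=2+\langle\Phi,x\rangle/(2\sqrt\Lambda)$, where $\Phi\sim\mathcal N(0,I_n)$.
2. Layers $1,\dots,K-1$ copy the accumulators and the register. They form $M$ blocks of $\ell$ layers. For each pair in each block, draw independent $a\sim\mathrm{Unif}[0,\frac16]$ and $a'\sim\mathrm{Unif}[0,\frac12]$, and let $y_0=au+a'$. In the $j$th layer of the block, the pair computes $\sigma(2y_{j-1}-1)$ and $\sigma(1-2y_{j-1})$. Their sum is $y_j$.
3. Layer $K$ copies the accumulators and sets every other neuron to $1$.
4. The output layer is $X_0=cUP$, with $P=[\,I_r,\ -r^{-1/2}\mathbf 1,\ 0\,]$.

Here $X_0G(w_0)=0$, so (1) is the ordinary loss of a plain ReLU network. All weights are trained, including those that start at zero.

**Theorem 4.** *Let $L=26d'N(K+1)$ and $\kappa=24L/(Md')=O(N\ell)$. With probability at least $1-C\delta$, for every $c\ge\mathrm{poly}(N,d,n,1/\phi,1/\delta,\|\mathbf L\|_F)$, the bounds on $\|R_t\|_F$ in Theorems 1 and 3 hold for this initialization with these $L$ and $\kappa$. In particular, NAG reaches relative error $\epsilon$ within*

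$$T=O\Bigl(\sqrt{N\ell}\,\log\frac{N\ell}\epsilon\Bigr)$$

*iterations.*

Taking $d'=1$ gives width $r+3$ and depth $O(N\Lambda\ell)$. Both the depth and the iteration count depend only logarithmically on $\phi$.

Taking $d'=r$ gives $O(rN\Lambda\ell+r(n+m))$ parameters. For $n,m\le N$ this is optimal up to logarithms. Indeed, the outputs are locally Lipschitz in the parameters, so fitting an open set of labels in $\mathbb R^{r\times N}$ requires at least $rN$ parameters.

## 5 Conclusion and Future Work

For deep ReLU networks, the width needed to train by first-order methods equals the width needed to represent the labels, and momentum gives a provable speedup at that width.

The results concern training loss in the lazy regime. They do not address feature learning or generalization. The depth in (3) is exponential in the block size, so fully Haar layers give polynomial depth only at fixed width. The exact exponent for GD at width two, which lies between $2$ and $3$, remains open, as does the effect of step sizes above the stability threshold.

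## A Tangent Kernel Bounds

### A.1 Auxiliary Estimates

**First layer.** For a unit vector $x$, standard chi-square bounds give

$$\mathbb P(\|\Phi^\top x\|>3\sqrt\Lambda)\le e^{-\Lambda},\qquad \mathbb P(\|\Phi^\top x\|\le t)\le(2t)^{s-1}.$$

Hence, with probability at least $1-3\delta$,

$$\|\nu\Phi^\top x_i\|\le\tau,\qquad\|\nu\Phi^\top(x_i-x_j)\|\ge\varphi\quad(i\ne j),\qquad\|\Phi\|_F^2\le n/\delta.$$

We fix such a $\Phi$ throughout. Then $u_{i,0}=(1+\tau^2,\nu\Phi^\top x_i)$ and $\tau\le\tan\theta_{i,0}\le2\tau$. Every initial cap contains $e_1$.

**One hit.** While a cap has radius $\theta\le2\tau$, it contains at most one vector of an orthonormal frame. Suppose $u$ is hit in a direction $v$ at angle $\psi<\theta$ from $u$. By (5), $u^+=u-\omega v=v+(I-vv^\top)u$. With $\xi=\sin\psi/\sin\theta$, we obtain

$$\tan\theta^+=\frac{\sin\psi}{\cos\theta}=\xi\tan\theta,\qquad
\omega=\frac{\cos\psi-\cos\theta}{\cos\theta}\ge\frac{1-\xi^2}2\sin^2\theta. \tag{6}$$

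In particular, $\psi\le\theta^+<\theta$. Since $v\in\mathcal C(u^+)$, every $z\in\mathcal C(u^+)$ has $\langle z,v\rangle>0$, and therefore $\langle z,u\rangle\ge\langle z,u^+\rangle\ge1$. So the caps of each sample are nested and decreasing.

All caps consequently stay within angle $4\tau$ of $e_1$. In each layer, at most one direction can hit any of the samples. We also record that

$$\|u-z\|^2\le\|u\|^2-1=\tan^2\theta\qquad\text{for }z\in\mathcal C(u). \tag{7}$$

**Hit probabilities.** Let $q$ be the distribution function of the smallest angle between a fixed vector and the vectors of a Haar frame. For $\theta\le\pi/4$,

$$q(\theta)=\alpha(s-1)\int_0^{\sin\theta}\frac{t^{s-2}}{\sqrt{1-t^2}}\,dt,\qquad
\alpha=\frac{s\,\Gamma(s/2)}{(s-1)\sqrt\pi\,\Gamma((s-1)/2)}\in[\tfrac12,s].$$

Thus

$$\alpha\sin^{s-1}\theta\le q(\theta)\le\alpha\sec\theta\,\sin^{s-1}\theta. \tag{8}$$

Given the past and a hit, the density of $\xi$ on $[0,1]$ is within a factor $2$ of $(s-1)\xi^{s-2}$. It follows that

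$$\mathbb E[1-\xi^2\mid\text{past, hit}]\ge\frac1{2s},\qquad \mathbb P(1-\xi^2\le t\mid\text{past, hit})\le2st. \tag{9}$$

Let $\mathcal F_k$ be generated by the first $k$ frames. Let $\psi_{i,k}$ be the smallest angle between $u_{i,k-1}$ and frame $k$, and put

$$\zeta_{i,k}=q(\psi_{i,k}),\qquad q_{i,k}=q(\theta_{i,k}).$$

Given $\mathcal F_{k-1}$, the variable $\zeta_{i,k}$ is uniform on $[0,1]$. For fixed $i$, these variables are therefore i.i.d. A hit occurs exactly when $\zeta_{i,k}<q_{i,k-1}$.

At a hit, (6), (8) and $\sec^s\theta\le(1+4\tau^2)^{s/2}\le2$ give $\zeta_{i,k}\le q_{i,k}\le2\zeta_{i,k}$. Without a hit, $q_{i,k}=q_{i,k-1}\le\zeta_{i,k}$. Hence

$$\min\Bigl\{q_{i,0},\min_{l\le k}\zeta_{i,l}\Bigr\}\le q_{i,k}\le2\min_{l\le k}\zeta_{i,l}, \tag{10}$$

and so

$$\mathbb E\,q_{i,k-1}\le2/k,\qquad\mathbb E\,q_{i,k-1}^2\le8/k^2. \tag{11}$$

Let $n_i$ count the hits of sample $i$ after layer $K_0$. Since $\sum_{K_0<k\le K}1/k\le2\Lambda$,

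$$\mathbb E\sum_in_i\le4N\Lambda. \tag{12}$$

### A.2 Proof of Lemma 1

**Step 1: an invariant.** We claim that as long as the caps of two samples $u,u'$ intersect, there is

$$z\in\mathcal C(u)\cap\mathcal C(u')\quad\text{with}\quad\langle z,u-u'\rangle=0. \tag{13}$$

Initially $z=e_1$ works. Suppose (13) holds before a layer and the caps still intersect after it. If neither sample is hit, keep $z$. If both are hit in direction $v$, take $v$.

If only $u$ is hit, consider the function $\langle\cdot,u^+-u'\rangle$. It is nonnegative at $v\in\mathcal C(u^+)$. At $z\in\mathcal C(u')$ it equals $-\omega\langle z,v\rangle\le0$. The union of the two new caps is connected, so the function vanishes somewhere on it. Such a zero has equal inner products with $u^+$ and $u'$, so it lies in both caps. This proves the claim.

**Step 2: the distance lost at a hit.** Suppose (13) holds, and one of the two samples, with cap radius $\theta$, is hit in direction $v$. The other may be hit as well. The difference $\Delta=u-u'$ changes by a multiple of $v$. Also $z\perp\Delta$, and the angle between $v$ and $z$ is at most $2\theta$. Therefore

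$$\|\Delta^+\|\ge\|(I-vv^\top)\Delta\|\ge\cos(2\theta)\|\Delta\|\ge(1-2\tan^2\theta)\|\Delta\|.$$

Let $S_i$ be the sum of $\tan^2\theta_{i,k-1}$ over all layers $k$ that hit $i$. As long as the caps of $i$ and $j$ intersect,

$$\|u_{i,k}-u_{j,k}\|\ge(1-2S_i-2S_j)\varphi. \tag{14}$$

**Step 3: the total loss is small.** By (6) and (9), the conditional expected decrease of $\tan^2\theta_{i,k}$ in a layer is at least $1/(2s)$ times the conditional expected increase of $S_i$. By telescoping, the part of $S_i$ collected after any stopping time has conditional expectation at most $8s\tau^2$. It exceeds $16s\tau^2$ with conditional probability at most $\frac12$.

Each term of $S_i$ is at most $4\tau^2\le2s\tau^2$. Restarting whenever the collected sum exceeds $16s\tau^2$ gives $\mathbb P(S_i>18js\tau^2)\le2^{-j}$ for integers $j\ge1$. Take $j=\lceil2\Lambda\rceil\le3\Lambda$. With probability at least $1-\delta$, every $S_i$ is at most $54s\Lambda\tau^2\le\frac18$.

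**Step 4: the caps shrink.** Put $p=\frac12(\varphi/8)^{s-1}$. By (8), $\tan\theta_{i,K_0}\ge\varphi/4$ implies $q_{i,K_0}\ge p$. By (10), this has probability at most $(1-p/2)^{K_0}$. Condition (3) gives $K_0\ge2\Lambda/p$, so the probability is at most $\delta/N$.

Outside these failure events, two caps intersecting at layer $K_0$ would have $\|u_{i,K_0}-u_{j,K_0}\|<\varphi/2$ by (7). This contradicts (14). Nesting extends the conclusion to all later layers. ∎

### A.3 Proof of Lemma 2

**Location.** Suppose $i$ has no hit after $K_0$. Then $\min_{k>K_0}\zeta_{i,k}\ge q_{i,K_0}$. By (10) and $q_{i,0}\ge p$, this event has probability at most

$$(1-p)^{K-K_0}+K_0/K\le2\delta/N.$$

By (11), the probability of any hit in the last $h$ layers is at most $4Nh/K\le\delta$.

**Isolation.** On the event of Lemma 1, a layer after $K_0$ hits at most one sample, because only one of its directions can lie in a cap. It remains to exclude hits in nearby layers.

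Fix samples $i,j$, possibly equal, and layers $k>K_0$ and $l$ with $0<|l-k|\le2h$. Let $\mathcal E$ be the event that $k$ is the last hit of $i$ and layer $l$ hits $j$. Since $2h\le K_0/2$, the index $k_*=\min\{k,l\}$ is at least $k/2$. We claim that

$$\mathbb P(\mathcal E)\le\frac{128}{kK}. \tag{15}$$

Hit probabilities decrease with depth. Conditioning first on the past of the later layer and then on $\mathcal F_{k_*-1}$ gives

$$\mathbb P(\mathcal E)\le\mathbb E[q_{i,k_*-1}q_{j,k_*-1}]\le32/k^2.$$

This proves (15) for $k\ge K/4$.

For $k<K/4$, both layers precede $K/2$. Let $Z=\min_{K/2<k'\le K}\zeta_{i,k'}$. It is independent of $\mathcal F_{\lfloor K/2\rfloor}$ and has mean at most $2/K$. On $\mathcal E$ we have $\zeta_{i,k}\le q_{i,k}\le Z$. For fixed $x\in[0,1]$, the same conditioning gives

$$\mathbb P(\zeta_{i,k}\le x,\ \text{layer }l\text{ hits }j)\le x\,\mathbb E\,q_{j,k_*-1}\le4x/k.$$

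Averaging over $Z$ gives $\mathbb P(\mathcal E)\le8/(kK)$, which proves (15).

Summing (15) over $i,j,k,l$ bounds the failure probability by $CN^2h\Lambda/K\le C\delta$.

**Overshoot.** By (9) and (12), with probability at least $1-8\delta$, every hit after $K_0$ has $1-\xi^2\ge\delta/(sN\Lambda)$. With probability at least $1-\delta$, all $\zeta_{i,k}$ are at least $\delta/(NK)$. By (8), the radius just before any hit then satisfies

$$\frac\delta{NK}\le q(\theta)\le2s\sin^{s-1}\theta\le(4\sin\theta)^{s-1}.$$

Substituting in (6) gives $\omega\ge\omega_*$. ∎

### A.4 Proof of Proposition 2

**Regularity and upper bound.** We have $\|g_k\|\le2\sqrt d$, and layers $1,\dots,K$ are $1$-Lipschitz. Also $\|Y\|\le\sqrt{n/\delta}$. The preactivations in layer $0$, and those of neurons $j>s$, are at least $1-\tau$.

A coordinate of a uniform vector on $\mathbb S^{s-1}$ falls in a given interval of length $2t$ with probability at most $C\sqrt{st}$. By a union bound, the remaining preactivations all have absolute value at least $(\delta/(NKs^2))^2$ with probability at least $1-C\delta$. This proves regularity. The chain rule gives

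$$\|J\|^2\le\sum_{i=1}^N\sum_{k=0}^K\bigl(\|g_{k-1}(x_i)\|^2+1\bigr)\le6dNK.$$

**Lower bound.** Work on the event of Lemma 2. For $E_k\in\mathbb R^{d\times d}$ and $a_k\in\mathbb R^d$, consider the parameter direction

$$\dot W_k=O_kE_kO_{k-1}^\top,\qquad\dot b_k=O_ka_k-\dot W_k\mathbf 1.$$

Its squared norm in layer $k$ is at most $(1+2d)\|E_k\|_F^2+2\|a_k\|^2$. The variation $\dot u_{j,k}=O_k^\top\dot g_k(x_j)$ satisfies

$$\dot u_{j,k}=\Pi_{j,k}\bigl(\dot u_{j,k-1}+E_ku_{j,k-1}+a_k\bigr),$$

where $\Pi_{j,k}=I-vv^\top$ at a hit in direction $v$, and $\Pi_{j,k}=I$ otherwise.

Fix a sample $i$. Let its last hit take $u^-$ to $u^+=u^--\omega v$. Choose

$$(E_k,a_k)=\begin{cases}-(E,a)/h,&k_i-h<k\le k_i,\\ \phantom{-}(E,a)/h,&k_i<k\le k_i+h,\\ \phantom{-}0,&\text{otherwise}.\end{cases}$$

No other sample is hit in this window, so its contributions cancel and its final variation is zero. For sample $i$,

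$$\dot u_{i,K}=(Eu^++a)-(I-vv^\top)(Eu^-+a). \tag{16}$$

Given $y\in\mathbb R^d$, take $E=-yv^\top/\omega$ and $a=-Eu^-$. Then (16) equals $y$. Since $\|u^-\|^2\le2$, the direction has squared norm at most

$$\frac{(4d+10)\|y\|^2}{h\omega^2}\le\frac{9d\|y\|^2}{h\omega_*^2}.$$

The windows of different samples are disjoint, and $PO_K$ has orthonormal rows. Adding these directions gives a right inverse of $J$ of squared norm at most $9d/(h\omega_*^2)$. Hence $H_0\succeq\frac{h\omega_*^2}{9d}I$.

For $r=1$, take instead $E=0$ and $a=v$. This direction has squared norm $2/h$. By (16), it changes output $i$ by $\langle\bar e,v\rangle$, where $\bar e=O_K^\top e_1$ is uniform on $\mathbb S^{s-1}$. With probability at least $1-C\delta$, we have $|\langle\bar e,e_1\rangle|\ge\delta/\sqrt s$. Every hit direction is within $4\tau$ of $e_1$, so $|\langle\bar e,v\rangle|\ge\delta/(2\sqrt s)$ for all samples at once. Hence $H_0\succeq\frac{h\delta^2}{8s}I$.

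Since $h\ge\delta K/(20N^2\Lambda)$, these bounds give the two cases of (4). ∎

## B Missing Proofs for GD and NAG

### B.1 Linearization

Suppose $w_0$ is $A$-regular. We first show that, for some $B=\mathrm{poly}(A,K,N)$, the map $G$ is a polynomial on the ball $\|w-w_0\|\le1/B$, where it satisfies $\|G\|_F,\|DG\|,\|D^2G\|\le B$.

Fix an input and freeze its activation pattern. Each layer then acts linearly on $(g,1)$. At $w_0$, a product of consecutive layers has linear part $T=\partial g_l/\partial g_k$ and offset $g_l-Tg_k$. Its norm is therefore at most $A_1=4A^2$.

If $\|w-w_0\|\le\rho\le1/(2(K+1)A_1)$, each factor changes by at most $\rho$. Expanding shows that each such product changes by at most

$$A_1\bigl((1+A_1\rho)^{K+1}-1\bigr)\le2(K+1)A_1^2\rho\le A_1.$$

The preactivations change by at most $CKA^5\rho$. For inverse polynomial $\rho$ this is less than $1/A$, so the frozen and true networks agree. First and second derivatives are sums of at most $K+1$ and $(K+1)^2$ terms, each involving at most three of these products. This proves the claim.

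Next, both algorithms preserve $\mathrm{col}(X_t)\subseteq\mathrm{col}(U)$, because $\nabla_Xf=RG^\top$. Write $X=U\hat X$ and rescale the parameters as

$$z=(z_X,z_w)=c\,(\hat X-cP,\ w-w_0).$$

A step size $\eta$ becomes $c^2\eta$ in these coordinates. The residual $\mathbf r(z)=\mathrm{vec}(U^\top R)$ has norm $\|R\|_F$ and derivative

$$D\mathbf r(z)[\dot z]=\mathrm{vec}\bigl((P+z_X/c^2)\,DG(w)[\dot z_w]+\dot z_XG(w)/c\bigr).$$

Pad $J$ with zero columns for $z_X$. For $c\ge1$ and $\|z\|\le c/B$, we obtain

$$\|D\mathbf r(z)-J\|\le B(3\|z\|+1)/c. \tag{17}$$

Below, $\mathbf r_t=\mathbf r(z_t)$, $J_t=D\mathbf r(z_t)$ and $p_t=z_{t+1}-z_t$. We write $\bar J_t$ for the average of $D\mathbf r$ over the segment from $z_t$ to $z_{t+1}$, so that $\mathbf r_{t+1}-\mathbf r_t=\bar J_tp_t$.

### B.2 Proof of Lemma 3

For NAG put $\chi=\sqrt\kappa$. For GD put $\chi=\kappa$ and $\beta=0$. Let $\vartheta=1-1/(2\chi)$. In both cases $\beta\le1-1/\chi\le\vartheta^2$ and $\vartheta\ge\frac12$.

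**The linear recursion.** Let $T=I-H_0/L$. Define $Q_{-1}=0$, $Q_0=I$ and

$$Q_{j+1}=T\bigl((1+\beta)Q_j-\beta Q_{j-1}\bigr).$$

An eigenvalue $a\in[0,1-1/\kappa]$ of $T$ gives the characteristic polynomial $\lambda^2-(1+\beta)a\lambda+\beta a$. For GD its roots are $a$ and $0$. For NAG its discriminant is nonpositive, so both roots have modulus $\sqrt{\beta a}$. In either case the moduli are at most $1-1/\chi$.

The corresponding eigenvalue of $Q_j$ is $\sum_{l=0}^j\lambda_1^l\lambda_2^{j-l}$. Using $(j+1)\vartheta^j\le2\chi$, we get

$$\|Q_j\|\le(j+1)\vartheta^{2j},\qquad\|Q_j-\beta TQ_{j-1}\|\le4\chi\vartheta^j. \tag{18}$$

**The induction.** Put $F=5\chi\|\mathbf r_0\|$. By (17), a polynomially large $c$ ensures that

$$\|D\mathbf r(z)-J\|\le\gamma:=\frac{\sqrt L}{2080\chi^3}\qquad\text{whenever }\|z\|\le\frac{32\chi^2F}{\sqrt L}. \tag{19}$$

Assume that $z_j$ lies in this ball and $\|\mathbf r_j\|\le F\vartheta^j$ for all $j\le t$. This holds for $t=0$. The update reads

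$$p_j-\beta p_{j-1}=-\frac1L\bigl((1+\beta)J_j^\top\mathbf r_j-\beta J_{j-1}^\top\mathbf r_{j-1}\bigr),\qquad p_{-1}=0.$$

Since $\|J_j\|\le2\sqrt L$, the right side has norm at most $8F\vartheta^j/\sqrt L$. As $\beta\le\vartheta^2$, it follows that $\|p_j\|\le16\chi F\vartheta^j/\sqrt L$. Summing over $j\le t$ shows that $z_{t+1}$ also lies in the ball.

Substitute the update into $\mathbf r_{j+1}-\mathbf r_j=\bar J_jp_j$. This gives

$$\mathbf r_{j+1}=T\bigl((1+\beta)\mathbf r_j-\beta\mathbf r_{j-1}\bigr)+\iota_j,$$

where (19) implies

$$\|\iota_j\|\le\gamma\bigl(\|p_j\|+\|p_{j-1}\|\bigr)+\frac\gamma{\sqrt L}\bigl(2\|\mathbf r_j\|+\|\mathbf r_{j-1}\|\bigr)\le\frac{52\gamma\chi F}{\sqrt L}\vartheta^j.$$

The solution of the recursion is

$$\mathbf r_{t+1}=(Q_{t+1}-\beta TQ_t)\mathbf r_0+\sum_{j=0}^tQ_{t-j}\iota_j.$$

By (18) and $\sum_{j\ge0}(j+1)\vartheta^j=4\chi^2$,

$$\|\mathbf r_{t+1}\|\le\Bigl(\frac45+\frac{416\gamma\chi^3}{\sqrt L}\Bigr)F\vartheta^{t+1}=F\vartheta^{t+1}.$$

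This closes the induction, and $\|\mathbf r_0\|=\|\mathbf L\|_F$ gives the lemma. ∎

### B.3 Proof of Theorem 2

We work on the events of Lemmas 1 and 2 and Proposition 2, with $s=d=2$.

**The largest eigenvalue.** By (11), the expected number of hits in the last $\lceil\delta K\rceil$ layers is at most $8\delta N$. With probability at least $1-16\delta$, at least $N/2$ samples have no hit there. In each of these layers, those samples have the same unit gradient $O_k\bar e$ with respect to $b_k$. Hence

$$\lambda_{\max}(H_0)\ge\delta NK/2\ge1. \tag{20}$$

**The small eigenvalues.** For $k\ge1$, the part of row $i$ of $J$ belonging to layer $k$ is the image of

$$Z_{i,k}=(\Pi_{i,k}\cdots\Pi_{i,K}\,\bar e)\otimes(u_{i,k-1},1)\in\mathbb R^6$$

under a linear map of norm at most $C$. This map depends on $k$ but not on $i$.

Let $v_i$ be the direction of the last hit of $i$. For $k>K_0$, define

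$$\hat Z_{i,k}=\bigl(\bar e-1_{\{k\le k_i\}}\langle\bar e,v_i\rangle v_i\bigr)\otimes(v_i,1).$$

The vector $v_i$ lies in every cap of sample $i$. By Lemma 1 and (7), $\|u_{i,k-1}-v_i\|\le\varphi/4$ for $k>K_0$. For the same reason, each projection at a hit after $K_0$ is within $\varphi$ of $I-v_iv_i^\top$. Thus $\|Z_{i,k}-\hat Z_{i,k}\|\le C\varphi n_i$.

By (12), $\sum_in_i\le N\Lambda/\delta$ with probability at least $1-4\delta$. Since $\varphi\le\delta/(N^2\Lambda)$, we then have $\varphi\sum_in_i\le1/N$.

Now modify $J$ in three steps, each of squared Frobenius norm at most $CK$.

1. Set the columns of layers $k\le K_0$ to zero. This costs at most $CN(K_0+1)$.
2. Replace $Z_{i,k}$ by $\hat Z_{i,k}$ for $k>K_0$.
3. Split $(K_0,K]$ into $\lfloor N/24\rfloor$ intervals of length at most $CK/N$. On each interval, replace $\hat Z_{i,k}$ by its value at the first layer. Each row changes on at most one interval.

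Each interval now contributes rank at most $6$, so the resulting matrix has rank at most $N/4$. By the Eckart–Young theorem, the eigenvalues of $H_0$ after the largest $\lfloor N/4\rfloor$ sum to at most $CK$. Therefore at least $N/2$ eigenvalues are at most $CK/N$.

**The dynamics.** Let $\mathcal S$ be the span of the corresponding eigenvectors. It is independent of the labels. With probability at least $1-Ce^{-N/C}$, the projection of $\mathbf r_0$ onto $\mathcal S$ has norm at least $\|\mathbf r_0\|/2$. By (20), the linearized residual $\hat{\mathbf r}_t=\prod_{j<t}(I-c^2\eta_jH_0)\mathbf r_0$ then satisfies

$$\|\hat{\mathbf r}_t\|\ge0.4\|\mathbf r_0\|\qquad\text{for }t\le\delta N^2/C.$$

By (17), a polynomially large $c$ gives $\|D\mathbf r-J\|\le1/(100N^2)$ on the ball of radius $8N^2\|\mathbf r_0\|$. Inside this ball,

$$\mathbf r_{j+1}=(I-c^2\eta_j\bar J_jJ_j^\top)\mathbf r_j.$$

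This factor is within $0.06/N^2$ of $I-c^2\eta_jH_0$, which has norm at most one. By induction, for $j<N^2$ we have $\|\mathbf r_j\|\le2\|\mathbf r_0\|$ and $\|p_j\|\le8\|\mathbf r_0\|$, so the iterates stay in the ball. Hence

$$\|\mathbf r_t-\hat{\mathbf r}_t\|\le(e^{0.06}-1)\|\mathbf r_0\|<0.1\|\mathbf r_0\|\qquad\text{for }t\le N^2,$$

which proves the theorem. ∎

## C Missing Proofs for Width and Size

### C.1 Proof of Proposition 1

It suffices to show that all matrices $U^\top XG(w)$ lie in one closed null subset of $\mathbb R^{r\times N}$, since centering only translates this set. If $d<r$, take the matrices of rank less than $r$.

The remaining case is $d=r=1$. Consider the functions

$$x\mapsto\min\{\max\{\langle a,x\rangle+b,\ t_-\},\ t_+\},\qquad t_-\le t_+,$$

where the clipping levels may be infinite. This class is preserved by applying ReLU or a scalar affine map, so it contains every network of width one.

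Once we specify which samples are clipped at each level, the output vector is linear in $(a,b,t_-,t_+)$. The possible output vectors therefore lie in finitely many subspaces of dimension at most $n+3<N$. ∎

### C.2 Proof of Theorem 4

With probability at least $1-C\delta$, we have $\|\Phi\|^2\le n/\delta$, and the register values $u_i=u(x_i)$ satisfy

$$u_i\in[1,3],\qquad|u_i-u_j|\ge\varphi':=\frac{\delta\phi}{2N^2\sqrt\Lambda}\quad(i\ne j).$$

Fix such a $\Phi$. Then $y_0\in[0,1]$ and $y_j=|2y_{j-1}-1|$ for every pair in every block.

**Regularity.** The variable $y_0$ has density at most $2$. The map $y\mapsto|2y-1|$ preserves Lebesgue measure on $[0,1]$, so the same bound holds for every $y_j$. With probability at least $1-2\delta$, all pair preactivations have absolute value at least $\delta/(NKd)$. The other preactivations are at least $r^{-1/2}$.

Each block restarts its pairs from the register. Jacobians between hidden layers therefore have norm at most $C\sqrt{d'}\,2^\ell$. It follows that $w_0$ is $\mathrm{poly}(N,d,n,1/\phi,1/\delta)$-regular.

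**The features.** Let $\mathrm{tri}$ be the $1$-periodic extension of $|2y-1|$ from $[0,1]$. Since $|2\,\mathrm{tri}(y)-1|=\mathrm{tri}(2y)$, the difference of a pair in the last layer of its block is

$$F_i=2\,\mathrm{tri}\bigl(2^{\ell-2}(au_i+a')\bigr)-1.$$

The phase $2^{\ell-2}a'$ is uniform modulo one, so $\mathbb EF_i^2=\frac13$.

The autocorrelation of $2\,\mathrm{tri}-1$ is $1$-periodic, has mean zero, and is bounded in absolute value by $\frac13$. For $i\ne j$, the expectation $\mathbb EF_iF_j$ is its average over an interval of length at least $2^{\ell-2}\varphi'/6$. Hence

$$|\mathbb EF_iF_j|\le\frac8{2^\ell\varphi'}\le\frac1{6N}.$$

Thus $\mathbb E\,FF^\top\succeq I/6$, while $\|F\|^2\le N$.

We use the matrix Chernoff bound (Tropp, 2012). For independent positive semidefinite $N\times N$ matrices of norm at most $b$ whose expected sum is at least $\mu I$, the sum is at least $\mu I/2$ except with probability $Ne^{-\mu/(8b)}$. We have $Md'\ge48N\Lambda$ independent features. With probability at least $1-\delta$,

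$$\sum FF^\top\succeq\frac{Md'}{12}I. \tag{21}$$

**The kernel.** Let $\tilde G_k$ have columns $(g_k(x_i),1)$, and put $S=\sum_{k=-1}^{K-1}\tilde G_k^\top\tilde G_k$. The weights and biases entering the accumulators contribute exactly $S\otimes I_r$ to $H_0$. The only other nonzero derivatives belong to the register neuron of layer $K$, and they contribute at most $S\otimes I_r$. Therefore

$$S\otimes I_r\preceq H_0\preceq2S\otimes I_r.$$

Every column of $\tilde G_k$ has squared norm at most $11+2d'\le13d'$. This gives $H_0\preceq LI$.

If $f_1,f_2\in\mathbb R^N$ are the activations of a pair at the end of its block, then $F=f_1-f_2$ and $f_1f_1^\top+f_2f_2^\top\succeq\frac12FF^\top$. By (21),

$$H_0\succeq\frac{Md'}{24}I=\frac L\kappa I.$$

Since $\|P\|=\sqrt2$, Lemma 3 applies and proves the theorem. ∎
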